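# Stability of Sparse Frequency Estimation When Only One Sum Is Separated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diederichs proved that two exponential sums with close samples have close parameters, provided that both are well separated. We remove this assumption from one of the sums. If the frequencies of $f$ are separated by more than $2/(N+1)$, then $N$ samples control a truncated $\ell^2$ matching distance between $f$ and every exponential sum $g$ with no more terms. The frequencies of $g$ may nearly collide or be complex. The bound needs no smallness condition, its constant is independent of the number of terms and of the dynamic range, and surplus terms of $g$ cost a penalty proportional to their number. The separation threshold is sharp, and neither the truncation nor the penalty can be omitted. We deduce estimates for ranges of Vandermonde matrices, well-posedness with unknown model order, and a posteriori error bounds.

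**AMS subject classifications.** 65T40, 42A15, 15A18

## 1 Introduction

Many signals are modelled as finite sums of harmonics,
$$f(x)=\sum_{y\in Y}c_y\,e(yx),\qquad e(x)=e^{2\pi i x},$$
with frequencies $Y\subset\mathbb T=\mathbb R/\mathbb Z$ and nonzero complex coefficients. The task is to find these parameters from perturbed values of $f(1),\dots,f(N)$. Before choosing an algorithm, one wants to know whether every sum $g$ that fits the data has nearly the parameters of $f$.

The main theorem of Diederichs [3, Theorem 3.6] bounds $\sum_{k=1}^N|h(k)|^2$ from below when the frequencies of $h$ form singletons and pairs that are $3/(N+1)$ apart. Applied to $h=f-g$, it gives Lipschitz stability if both sums have separation $6/(N+1)$ [3, Corollary 5.1]. Hockmann and Kunis [7] lowered this to any separation above $4/(N-1)$ and treated several variables; see also [8]. Bounds of the same shape occur among Ingham inequalities with weakened gap conditions [1, 10], and larger clusters are studied in [2, 11]. All these results restrict the position of the frequencies of both sums. However, a least squares fit need not be separated, and Prony's method need not even return real frequencies.

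The closest one-sided statements we know are implicit in the analysis of subspace methods [5, 9, 13], since a method that is exact on $g$ and stable at $f$ shows that $g$ is near $f$. In particular, Fannjiang, Li and Liao [5] obtain the optimal order for the largest error at separation $8/(N+1)$. Such arguments require a small residual and the correct number of terms.

We prove a single inequality in which $f$ has any separation above $2/(N+1)$ and $g$ is arbitrary. Up to the value of an absolute constant, it contains the theorem of Diederichs. The main step is a local argument with Rouché's theorem and polynomial division, which produces a frequency of $g$ near a given frequency of $f$.

Section 2 motivates the form of the inequality, and Section 3 proves it (Theorem 3.7). Consequences for Vandermonde matrices follow in Section 4, and well-posedness and a posteriori bounds in Section 5.

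The notation $a\lesssim b$ hides an absolute constant. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and
$$\|h\|_N^2=\frac1{N+1}\sum_{k=1}^N|h(k)|^2 .$$
Distances in $\mathbb C/\mathbb Z$ are measured by $|z|_{\mathbb T}=\min_{k\in\mathbb Z}|z-k|$.

## 2 Relation to Sparse Estimation

The restricted isometry property bounds the distance between two vectors by the distance between their measurements. It asks nothing of the competing vector except sparsity. We look for a statement off the grid with the same feature.

Let $\mathcal S(q)$ consist of the sums whose frequencies lie in $\mathbb T$ and have mutual distances at least $q$. Let $\mathcal S_{\mathbb C}$ consist of all sums with finitely many frequencies in $\mathbb C/\mathbb Z$, regarded as functions on $\mathbb Z$. Throughout,
$$f=\sum_{y\in Y}c_y\,e(y\,\cdot)\neq0,\qquad g=\sum_{z\in Z}d_z\,e(z\,\cdot),\qquad c_{\min}=\min_{y\in Y}|c_y| .$$
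A *matching* is an injection $y\mapsto y'$ from a subset of $Y$ into $Z$. It divides the terms of the two sums into pairs and singletons. The *error* of a singleton is the squared modulus of its coefficient, and that of a pair is
$$|c_y-d_{y'}|^2+N^2|y-y'|_{\mathbb T}^2\left(|c_y|^2+|d_{y'}|^2\right).$$
For $0<t\le\infty$ put
$$D_t(f,g)^2=\min_{\text{matchings}}\ \sum_{\text{pairs and singletons}}\min\{t^2,\text{error}\}.$$

In the setting of [3, Theorem 3.6], write $h=f-g$, where $g$ carries one frequency of each pair. Then $f,g\in\mathcal S(3/(N+1))$, and up to absolute constants that theorem reads
$$\|f-g\|_N^2\gtrsim D_\infty(f,g)^2. \tag{2.1}$$
Indeed, the given pairing is optimal up to a constant: a pair at distance at least $3/(N+1)$ costs no less than its two singletons, and a closer pair costs at most eleven times as much.

There are two obstructions to (2.1) for general $g$.

First, surplus terms can cause errors at no cost. Let $f$ have unit coefficients, and obtain $g$ by replacing $r$ terms $e(yx)$ with $\frac12e(yx)+\frac12e((y+\tau)x)$. As $\tau\to0$ the residual tends to zero, while $D_t^2\ge r\min\{t^2,\frac14\}$.

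Second, $g$ can give up a small term in order to split a large one. Take $f=1+\eta\,e(x/2)$ with small $\eta>0$, and $g=\cos(2\pi\tau x)$. Both have two terms and $\|f-g\|_N\le\eta$ for small $\tau$, but $D_t^2\ge\min\{t^2,\frac14\}$.

Up to constants, the natural candidate is therefore
$$\|f-g\|_N^2+t^2\left(|Z|-|Y|\right)\gtrsim D_t(f,g)^2\qquad\text{for }t\le c_{\min}.$$
We show that it holds with a suitable weight on the second term.

## 3 Annihilating Polynomials and Stability

Fix $N$ and $q$ with $2/(N+1)<q\le1$, and set
$$\varepsilon=1-\frac{2}{q(N+1)},\quad n=\Big\lceil\frac{N+1}2\Big\rceil,\quad m=\Big\lfloor\frac{N+1}2\Big\rfloor,\quad b=\Big\lceil\frac{\varepsilon n}2\Big\rceil,\quad \rho_0=\frac{\sqrt\varepsilon}{40}.$$
Then $0<\varepsilon<1$, $n\ge2$, $1\le b\le n-1$ and $q>1/n$. Define the column vectors
$$v(x)=n^{-1/2}\big(e(jx)\big)_{j=0}^{n-1},\qquad u(x)=m^{-1/2}\big(e(kx)\big)_{k=1}^{m}.$$
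For a finite set $X\subset\mathbb C/\mathbb Z$, let $V_X$ and $U_X$ have the columns $v(x)$ and $u(x)$, $x\in X$. Let $\tilde V_X$ consist of the first $n-b$ rows of $V_X$. We denote the orthogonal projection onto the range of $V_X$ by $P_X$, and put $P_X^\perp=I-P_X$.

We use the following result [3, Theorem 3.2]. Its upper bound is Selberg's, its lower bound refines that of Moitra [13], and the case $\ell=1$ is trivial.

**Theorem 3.1.** *If $h\in\mathcal S(q)$ has coefficient vector $a$, and $k$ runs over $\ell\ge1$ consecutive integers, then*
$$(\ell+1-1/q)\|a\|^2\le\sum_k|h(k)|^2\le(\ell-1+1/q)\|a\|^2 .$$

Since $1/q=(1-\varepsilon)(N+1)/2$, every $q$-separated set $X\subset\mathbb T$ satisfies
$$\|V_X\|,\|U_X\|\le\sqrt2,\qquad\sigma_{\min}(V_X),\sigma_{\min}(U_X)\ge\sqrt\varepsilon,\qquad\sigma_{\min}(\tilde V_X)\ge\sqrt{\varepsilon/2}, \tag{3.1}$$
where $\sigma_{\min}(V)=\min_{\|a\|=1}\|Va\|$. For complex $\delta$, the exponential series gives
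$$|e(\delta)-1|\ge3|\delta|\ \text{ if }|\delta|\le\tfrac18,\qquad |e(\delta)-1|\le e^{2\pi|\delta|}-1\le7|\delta|\ \text{ if }|\delta|\le\tfrac1{40}. \tag{3.2}$$

The first lemma is the classical perturbation argument of Duffin and Eachus [4].

**Lemma 3.2.** *Let $X\subset\mathbb T$ be $q$-separated and $X'=(x+\delta_x)_{x\in X}$, where $\delta_x\in\mathbb C$ and $n|\delta_x|\le\rho$. Then*
$$V_{X'}-V_X=W\operatorname{diag}(n\delta_x),\qquad\|W\|\le\sqrt2\,(e^{2\pi\rho}-1)/\rho,$$
*and likewise for $U$. If $\rho=\rho_0$, then $\sigma_{\min}(V_{X'}),\sigma_{\min}(U_{X'})\ge\sqrt\varepsilon/2$.*

*Proof.* With $J=\operatorname{diag}(j/n)$, take
$$W=\sum_{l\ge1}\frac{(2\pi i)^l}{l!}\,J^lV_X\operatorname{diag}(n\delta_x)^{l-1}.$$
The same works for $U$ because $m\le n$. For $\rho=\rho_0$, the perturbation has norm at most $7\sqrt2\rho_0<\sqrt\varepsilon/2$. ∎

As in the MUSIC method [12], we arrange samples in the Hankel matrix
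$$H(h)=(nm)^{-1/2}\big(h(j+k)\big)_{0\le j<n,\ 1\le k\le m}.$$
Thus $H(e(z\,\cdot))=v(z)u(z)^T$. Put $A=H(f-g)$ and $C=\operatorname{diag}(c_y)$. Each sample occurs at most $m$ times, so
$$\|A\|_F^2\le2\|f-g\|_N^2. \tag{3.3}$$

**Lemma 3.3.** *Let $f\in\mathcal S(q)$ and $g\in\mathcal S_{\mathbb C}$. In the spectral as well as the Frobenius norm,*
$$\|P_Z^\perp V_YC\|\le\varepsilon^{-1/2}\|A\|,\qquad\|P_Z^\perp P_Y\|\le\frac{\|A\|}{\varepsilon c_{\min}}.$$

*Proof.* We have $P_Z^\perp A=P_Z^\perp V_YCU_Y^T$ and $P_Y=(V_YC)C^{-1}V_Y^+$, where $^+$ denotes the pseudoinverse. Now use (3.1). ∎

So $v(y)$ is close to the range of $V_Z$. This alone does not place a point of $Z$ near $y$, because a large cluster can imitate a distant frequency. We rule this out with polynomials that vanish on $Z$.

By a *polynomial* we mean a function $p(x)=\sum_{j=0}^{n-1}a_je(jx)$. We identify it with the row vector $\sqrt n\,(a_j)$. Then $p(x)=p\,v(x)$ and $\|p\|^2=n\int_0^1|p|^2$, and $p$ vanishes on $Z$ if and only if $pP_Z=0$.

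**Lemma 3.4.** *Let $Z\subset\mathbb C/\mathbb Z$ be finite, $y\in\mathbb R$, $\gamma>0$, $0<\rho\le\frac14$ and $\Omega=\{x\in\mathbb C:n|x-y|<\rho\}$. Suppose that a polynomial $p$ has exactly $\nu\ge1$ zeros in $\Omega$, counted with multiplicity, and that*
$$\|p\|\le1,\qquad|p|\ge\gamma\rho^\nu\ \text{ on }\partial\Omega,\qquad\|pP_Z\|\le\gamma\rho^\nu/10 .$$
*Put $\tau=n\operatorname{dist}(y,Z)$ if this number is less than $\rho$, and $\tau=1$ otherwise. Then*
$$\tau^\nu\le2\cdot140^\nu\,\gamma^{-1}\|P_Z^\perp v(y)\| .$$

*Proof.* The polynomial $\tilde p=pP_Z^\perp$ vanishes on $Z$ and has norm at most one. On $\overline\Omega$ we have $\|v(x)\|\le e^{\pi/2}<5$, so $|p-\tilde p|\le\gamma\rho^\nu/2$. Hence $|\tilde p|\ge\gamma\rho^\nu/2$ on $\partial\Omega$, and by Rouché's theorem $\tilde p$ has exactly $\nu$ zeros $\zeta_1,\dots,\zeta_\nu$ in $\Omega$.

Let $L_i(x)=n\,(e(x)-e(\zeta_i))$. On $\overline\Omega$ the function $e$ is injective and its derivative is bounded by $14$, so $|L_i|\le28\rho$ there. The quotient $F=\tilde p/\prod_iL_i$ has no zero in $\overline\Omega$. The minimum principle gives
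$$|F(y)|\ge\frac{\gamma}{2\cdot28^\nu}.$$

If a polynomial with coefficients $a_j$ vanishes at $\zeta_i$, its quotient by $L_i$ is the polynomial with coefficients
$$\frac1n\sum_{l=0}^{n-2}e(l\zeta_i)\,a_{j+1+l},$$
where $a_j=0$ for $j\ge n$. As $|e(l\zeta_i)|\le5$, this division increases the norm by a factor of at most $5$.

Let $\mathcal I$ be the set of indices $i$ for which $\zeta_i\in Z$ modulo one. We divide out only the other zeros:
$$Q=\frac{\tilde p}{\prod_{i\notin\mathcal I}L_i}=F\prod_{i\in\mathcal I}L_i .$$
Then $Q$ still vanishes on $Z$, and $\|Q\|\le5^\nu$. Therefore
$$|Q(y)|=|QP_Z^\perp v(y)|\le5^\nu\|P_Z^\perp v(y)\|.$$
For $i\in\mathcal I$, (3.2) gives $|L_i(y)|\ge n|y-\zeta_i|\ge\tau$. Since $\tau\le1$, we get $|Q(y)|\ge|F(y)|\tau^\nu$, also when $\mathcal I$ is empty. The claim follows. ∎

We apply this lemma at all points of $Y$ at once.

**Lemma 3.5.** *Let $Y\subset\mathbb T$ be $q$-separated and $Z\subset\mathbb C/\mathbb Z$ finite. There are a set $B\subset Y$ with*
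$$|B|\lesssim\varepsilon^{-4}\|P_Y-P_Z\|_F^2$$
*and an injection $y\mapsto y'$ from $Y\setminus B$ into $Z$ such that*
$$n|y-y'|_{\mathbb T}\le\min\big\{\rho_0,\ 1120\,\varepsilon^{-3/2}\|P_Z^\perp v(y)\|\big\}.$$
*If $\|P_Y-P_Z\|\le\varepsilon^2/1600$, then $B$ is empty.*

*Proof.* Let $G=\tilde V_Y^+$, so that $\|G\|\le\sqrt{2/\varepsilon}$. Its rows, padded with zeros, are polynomials $G_y$ of degree less than $n-b$. They satisfy $G_y(y)=1$ and vanish on $Y\setminus\{y\}$. By (3.2),
$$|G_y(x)-1|\le\sqrt{2/\varepsilon}\cdot7\rho_0\le\tfrac12\qquad\text{for }n|x-y|\le\rho_0. \tag{3.4}$$
The polynomials
$$p_y(x)=\frac{\sqrt\varepsilon}3\,G_y(x)\big(e(b(x-y))-1\big)$$
vanish on all of $Y$. They are the rows of
$$\frac{\sqrt\varepsilon}3\Big(\operatorname{diag}(e(-by))\,[\,0\ \ G\,]-[\,G\ \ 0\,]\Big),$$
a matrix of norm at most one. By (3.2) and (3.4), $p_y$ has exactly one zero in the disc $n|x-y|<\rho_0$. On the boundary, $|p_y|\ge\gamma\rho_0$ with $\gamma=\varepsilon^{3/2}/4$.

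Put $\Theta=P_Y-P_Z$. Then $p_yP_Z=-p_y\Theta$ and $P_Z^\perp v(y)=\Theta v(y)$. Let $B$ be the set of $y$ for which one of these two vectors has norm greater than $\gamma\rho_0/10=\varepsilon^2/1600$. Both norms are at most $\|\Theta\|$, and
$$\sum_{y\in Y}\big(\|p_y\Theta\|^2+\|\Theta v(y)\|^2\big)\le3\|\Theta\|_F^2 .$$
This proves the two assertions about $B$.

For $y\notin B$, Lemma 3.4 with $\nu=1$ gives
$$\tau\le1120\,\varepsilon^{-3/2}\|P_Z^\perp v(y)\|<1.$$
Thus $\tau=n\operatorname{dist}(y,Z)<\rho_0$. Let $y'$ be a nearest point of $Z$. The map is injective because $q>1/n>2\rho_0/n$. ∎

To cover (2.1) as well, we need an estimate for separated sets. Its proof uses the device of Haraux [6], which removes one frequency by taking differences of shifts.

**Lemma 3.6.** *Let $X\subset\mathbb T$ be $q$-separated, $y\in\mathbb T$ and $\tau=\min\{1,n\operatorname{dist}(y,X)\}$. Then $\|P_X^\perp v(y)\|^2\ge\varepsilon^3\tau^2/65$.*

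*Proof.* Write $w=P_X^\perp v(y)=v(y)-V_Xa$. For $1\le j\le b$,
$$\big(w_{k+j}-e(jy)w_k\big)_{k=0}^{n-b-1}=\tilde V_X\big((e(jy)-e(jx))a_x\big)_{x\in X}.$$
The left side has norm at most $2\|w\|$. By (3.1),
$$\|w\|^2\ge\frac\varepsilon2\sum_{x\in X}|a_x|^2\sin^2(\pi j(x-y)).$$
For $0\le\delta\le\frac12$ we have $\frac1b\sum_{j=1}^b\sin^2(\pi j\delta)\ge\frac14\min\{1,b\delta\}^2$. If $b\delta\le\frac12$, this follows from $\sin(\pi j\delta)\ge2j\delta$. Otherwise it follows from $\sum_{j=1}^b\cos(2\pi j\delta)\le1/(4\delta)\le b/2$.

Averaging over $j$ therefore gives $\|w\|^2\ge\varepsilon^3\tau^2\|a\|^2/32$. Combine this with $1=\|w\|^2+\|V_Xa\|^2\le\|w\|^2+2\|a\|^2$. ∎

We come to the main result.

**Theorem 3.7.** *There is an absolute constant $\kappa>0$ with the following property. Let $2/(N+1)<q\le1$, $\varepsilon=1-\frac2{q(N+1)}$, $f\in\mathcal S(q)$ and $g\in\mathcal S_{\mathbb C}$. Choose $r$ and $t$ in either of two ways:*

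- *(a) $r=|Z|-|Y|$, which may be negative, and $0<t\le c_{\min}$;*
- *(b) deleting $r\ge0$ terms of $g$ leaves an element of $\mathcal S(q)$, and $0<t<\infty$.*

*Then*
$$\frac1{N+1}\sum_{k=1}^N|f(k)-g(k)|^2+\frac{\varepsilon^2}4\,r\,t^2\ \ge\ \kappa\,\varepsilon^6\,D_t(f,g)^2 . \tag{3.5}$$
*In case (a), this remains true if every singleton is assigned the error $t^2$.*

*Proof.* Denote the left side of (3.5) by $\mathcal L$.

*Step 1: the matching.* We construct sets $B\subset Y$ and $Z_0\subset Z$, and a matching from some $Y_1\subset Y\setminus B$ into $Z_0$. Put $\tau_y=n|y-y'|_{\mathbb T}$ for matched $y$ and $\tau_y=1$ for unmatched $y$, and let $s=|B|+|Z\setminus Z_0|$. We require:

1. $\sigma_{\min}(V_{Z_0}),\sigma_{\min}(U_{Z_0})\ge\sqrt\varepsilon/2$;
2. $\tau_y\le1$ and $\tau_y\lesssim\varepsilon^{-3/2}\|P_Z^\perp v(y)\|$ for $y\notin B$;
3. $\|A\|_F^2\le4\mathcal L$ and $st^2\lesssim\varepsilon^{-6}\mathcal L$.

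In case (a), take $B$ and the matching from Lemma 3.5, and let $Z_0$ be the image of $Y_1=Y\setminus B$. Properties 1 and 2 follow from Lemmas 3.2 and 3.5. Put
$$\alpha=\|P_Z^\perp P_Y\|_F^2=|Y|-\operatorname{tr}(P_YP_Z),\qquad K=2\alpha+r .$$
Since $\operatorname{tr}(P_YP_Z)\le\operatorname{rank}P_Z\le|Z|$, we have $\alpha\ge\max\{0,-r\}$. Hence
$$|r|\le K,\qquad\|P_Y-P_Z\|_F^2=2\alpha+\operatorname{rank}P_Z-|Y|\le K. \tag{3.6}$$
Lemma 3.3 and (3.3) give $\|f-g\|_N^2\ge\varepsilon^2t^2\alpha/2$, so
$$\mathcal L\ge\varepsilon^2t^2K/4.$$
It follows that $\|f-g\|_N^2\le\mathcal L+\varepsilon^2t^2|r|/4\le2\mathcal L$. Also $s=2|B|+r\lesssim\varepsilon^{-4}K$. This proves property 3.

In case (b), let $Z_0$ be the $q$-separated set of remaining frequencies, so that property 1 holds. Match $y\in Y$ with $z\in Z_0$ if $|y-z|_{\mathbb T}<1/(2n)$. This is a matching because $q>1/n$. For $\tau_y>0$ put
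$$w_y=\tau_y^{-1}P_{Z_0}^\perp v(y).$$
Lemma 3.6 gives $\|w_y\|^2\gtrsim\varepsilon^3$. For matched $y$ we may replace $v(y)$ by $v(y)-v(y')$ in this definition. Hence, by Lemma 3.2 and (3.1), the matrix with columns $w_y$ has norm $\lesssim1$.

The projection $\Pi=P_Z-P_{Z_0}$ has rank at most $r$, so $\sum_y\|\Pi w_y\|^2\lesssim r$. Let $B$ be the set of $y$ with $\tau_y>0$ and $\|\Pi w_y\|^2>\|w_y\|^2/2$. Then $|B|\lesssim\varepsilon^{-3}r$. For all other $y$ with $\tau_y>0$,
$$\|P_Z^\perp v(y)\|^2=\tau_y^2\big(\|w_y\|^2-\|\Pi w_y\|^2\big)\gtrsim\varepsilon^3\tau_y^2 .$$
Dissolve the pairs with $y\in B$. Property 2 holds, and property 3 follows from (3.3), $r\ge0$ and $s\lesssim\varepsilon^{-3}r$.

*Step 2: the frequencies.* Let $\Xi=\operatorname{diag}(\tau_yc_y)_{y\notin B}$. Property 2 and Lemma 3.3 give
$$\|\Xi\|\lesssim\varepsilon^{-2}\|A\| \tag{3.7}$$
in both matrix norms.

*Step 3: the coefficients.* Let $f_B$ and $g_0$ be the parts of $f$ and $g$ with frequencies in $B$ and $Z_0$. Put $f_*=\sum_{y\in Y_1}c_y\,e(y'\,\cdot)$, $Y_1'=(y')_{y\in Y_1}$ and $Y_0=Y\setminus(B\cup Y_1)$. With $C_0,C_1$ the corresponding blocks of $C$,
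$$E:=H(f-f_B-f_*)=V_{Y_0}C_0U_{Y_0}^T+(V_{Y_1}-V_{Y_1'})C_1U_{Y_1}^T+V_{Y_1'}C_1(U_{Y_1}-U_{Y_1'})^T .$$
Lemma 3.2 with $\rho=1$ shows that $\|E\|\lesssim\|\Xi\|$ in both norms.

Next, $H(f_*-g_0)=V_{Z_0}\Lambda U_{Z_0}^T$ with a diagonal matrix $\Lambda$. Its entries are $\lambda_{y'}=c_y-d_{y'}$ for $y\in Y_1$, and $\lambda_z=-d_z$ for unmatched $z\in Z_0$. The identity
$$f_*-g_0=(f-g)-(f-f_B-f_*)+(g-g_0-f_B),$$
whose last bracket has at most $s$ terms, yields
$$\Lambda=V_{Z_0}^+(A-E)(U_{Z_0}^+)^T+R,\qquad\operatorname{rank}R\le s. \tag{3.8}$$
Remove the $s$ entries $\lambda_z$ of largest modulus, or all entries if there are fewer. By the Eckart–Young theorem, property 1 and (3.7), the remaining ones satisfy
$$\sum|\lambda_z|^2\le16\,\varepsilon^{-2}\|A-E\|_F^2\lesssim\varepsilon^{-6}\|A\|_F^2 .$$

*Step 4: summation.* Charge $t^2$ to each singleton in $B$ or $Z\setminus Z_0$, and to each pair or singleton that belongs to a removed entry. This costs at most $2st^2$, and in case (a) it covers all singletons.

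Any other pair has error $\lesssim|\lambda_{y'}|^2+\tau_y^2|c_y|^2$, because $N\le2n$, $\tau_y\le1$ and $|d_{y'}|\le|c_y|+|\lambda_{y'}|$. Any other singleton has error $\tau_y^2|c_y|^2$ or $|\lambda_z|^2$. By property 3,
$$D_t(f,g)^2\lesssim\varepsilon^{-6}\|A\|_F^2+st^2\lesssim\varepsilon^{-6}\mathcal L .\qquad∎$$

**Two separated sums.** Taking $r=0$ and $t\to\infty$ in case (b) gives
$$\|f-g\|_N^2\ge\kappa\varepsilon^6D_\infty(f,g)^2\qquad\text{for }f,g\in\mathcal S(q).$$
For $q=3/(N+1)$ we have $\varepsilon=1/3$ and recover (2.1). This special case is close to the theory of weakened gap conditions [1, 10]. The contribution of Theorem 3.7 lies in case (a), and in case (b) with $r>0$.

**Sharpness.** As noted in [3], the separation cannot go below $2/(N+1)$. Equality fails too. For $N=2n-1$, the distinct sums $f(x)=\sum_{j=0}^{n-1}e(jx/n)$ and $g(x)=-e(x/(2n))f(x)$ both lie in $\mathcal S(2/(N+1))$ and agree at $1,\dots,N$. For even $N$, the example with $N+1$ samples has separation $2/(N+2)$. The examples of Section 2 show that the term $rt^2$ has the right order for fixed $\varepsilon$, and that $t/c_{\min}$ must stay bounded in case (a).

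**Constants.** We do not claim that the exponent $6$ is optimal. The constant $\kappa$ is effective, but the proof gives a far smaller value than the constants of [3, 7]. The remark after Corollary 5.1 explains how those can be regained for small residuals.

## 4 Subspace Estimates for Vandermonde Matrices

If $Z$ is arbitrary, the Vandermonde matrix of $Y\cup Z$ has no uniform lower singular value bound. The distance between the ranges of $V_Y$ and $V_Z$ is nevertheless comparable to the distance between the node sets. Put
$$d(Y,Z)^2=\min_{\text{matchings}}\Big(\sum_{\text{pairs}}n^2|y-y'|_{\mathbb T}^2+\text{number of singletons}\Big).$$

**Corollary 4.1.** *Let $1/n<q\le1$ and $\varepsilon=1-1/(nq)$. If $Y\subset\mathbb T$ is $q$-separated and $Z\subset\mathbb C/\mathbb Z$ has at most $n$ points, then*
$$\varepsilon^4d(Y,Z)^2\lesssim\|P_Y-P_Z\|_F^2\lesssim\varepsilon^{-1}d(Y,Z)^2 .$$

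*Proof.* Take $N=2n-1$ and $r=|Z|-|Y|$. As $V_Z$ has full column rank, (3.6) gives $\|P_Y-P_Z\|_F^2=K=2\alpha+r\ge|r|$. The matching of Lemma 3.5 has $2|B|+r\lesssim\varepsilon^{-4}K$ singletons. Its pairs contribute $\lesssim\varepsilon^{-3}\|(P_Y-P_Z)V_Y\|_F^2\le2\varepsilon^{-3}K$.

Conversely, take an optimal matching, with domain $Y_1$. Its pairs satisfy $n|y-y'|_{\mathbb T}\le\sqrt2$, so
$$\|P_Z^\perp v(y)\|\le\|v(y)-v(y')\|\lesssim n|y-y'|_{\mathbb T}.$$
Finally, $\alpha\le|Y\setminus Y_1|+\varepsilon^{-1}\|P_Z^\perp V_{Y_1}\|_F^2$, and $r$ is at most the number of singletons. ∎

## 5 Well-posedness and A Posteriori Error Bounds

In this section $f\in\mathcal S(q)$ and $g\in\mathcal S_{\mathbb C}$, with $q$ and $\varepsilon$ as in Theorem 3.7.

**Corollary 5.1.** *If $|Z|\le|Y|$ and $\|f-g\|_N^2<\kappa\varepsilon^6c_{\min}^2$, then there is a bijection $y\mapsto y'$ from $Y$ to $Z$ with*
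$$\kappa\varepsilon^6\sum_{y\in Y}\Big(|c_y-d_{y'}|^2+N^2|y-y'|_{\mathbb T}^2\big(|c_y|^2+|d_{y'}|^2\big)\Big)\le\|f-g\|_N^2 .$$

*Proof.* Use case (a) with $t=c_{\min}$, charging $t^2$ to singletons. The total cost is less than $t^2$, so there is no singleton and no error is truncated. ∎

*Remark.* Suppose in addition that $Z$ is real and $\|f-g\|_N^2\le\vartheta^2\kappa\varepsilon^6c_{\min}^2$ with $0<\vartheta\le\frac12$. Then $g\in\mathcal S(q-2\vartheta/N)$, and its coefficients have modulus at least $(1-\vartheta)c_{\min}$. So if $f$ meets the model assumptions of [3, Corollary 5.1] with some room, then $g$ meets them automatically for small residuals, and the explicit constants given there apply.

The number of terms need not be known.

**Corollary 5.2.** *Let $\tilde f(k)=f(k)+\eta_k$, $0<t\le c_{\min}$ and*
$$\Phi(g)=\|\tilde f-g\|_N^2+\tfrac18\varepsilon^2t^2|Z| .$$
*Every $g\in\mathcal S_{\mathbb C}$ with $\Phi(g)\le\Phi(f)$ satisfies $\kappa\varepsilon^6D_t(f,g)^2\le4\|\eta\|_N^2$. If $4\|\eta\|_N^2<\kappa\varepsilon^6t^2$, then also $|Z|=|Y|$.*

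*Proof.* With $r=|Z|-|Y|$,
$$\|f-g\|_N^2\le2\|\eta\|_N^2+2\|\tilde f-g\|_N^2\le4\|\eta\|_N^2-\varepsilon^2rt^2/4.$$
Apply case (a), again charging $t^2$ to singletons. ∎

For random noise it is better to measure the residual by
$$\|h\|_*=\max_{x\in\mathbb T}\Big|\frac1N\sum_{k=1}^Nh(k)e(-kx)\Big| .$$
The next result bounds each error separately, and it also locates every frequency of $f$ when $g$ has surplus terms.

**Theorem 5.3.** *Let $\|f-g\|_*\le\Delta$.*

*(i) If $|Z|\le|Y|$ and $\Delta\le\varepsilon^3c_{\min}/3200$, there is a bijection from $Y$ to $Z$ with*
$$N|y-y'|_{\mathbb T}\lesssim\varepsilon^{-2}\Delta/|c_y|,\qquad|c_y-d_{y'}|\lesssim\varepsilon^{-3}\Delta\qquad(y\in Y).$$

*(ii) Let $|Z|\le|Y|+r$, where $r\ge0$ is an integer and $\varepsilon(N+1)\ge4(r+1)$. There are $\kappa_1,\kappa_2>0$, depending only on $r$ and $\varepsilon$, such that $\Delta\le\kappa_1c_{\min}$ implies*
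$$N\operatorname{dist}(y,Z)\le\kappa_2\,(\Delta/|c_y|)^{1/(r+1)}\qquad(y\in Y).$$

*Proof.* The spectral norm of a Hankel matrix is at most the supremum norm of its symbol. Since $nm\ge N^2/4$, we get $\|A\|\le2\Delta$. By Lemma 3.3,
$$\theta:=\|P_Z^\perp P_Y\|\le\frac{2\Delta}{\varepsilon c_{\min}},\qquad\|P_Z^\perp v(y)\|\le\frac{2\Delta}{\sqrt\varepsilon\,|c_y|}. \tag{5.1}$$

(i) As $\theta<1$ and $|Z|\le|Y|$, the two projections have equal rank. Hence $|Z|=|Y|$ and $\|P_Y-P_Z\|=\theta\le\varepsilon^2/1600$. Lemma 3.5 provides a bijection with properties 1 and 2 from the proof of Theorem 3.7, and with $s=0$. Now use (3.7) and (3.8) in the spectral norm.

(ii) We may assume $\theta\le\frac12$. Then $\|P_Zw\|\ge\|w\|/2$ for $w\in\operatorname{ran}V_Y$. The orthogonal complement $\mathcal R$ of $P_Z(\operatorname{ran}V_Y)$ in $\operatorname{ran}V_Z$ therefore has dimension at most $r$. If a polynomial $p$ vanishes on $Y$, then $|pP_Zw|=|pP_Z^\perp w|\le\theta\|p\|\|w\|$ for these $w$. If $p$ also annihilates $\mathcal R$, it follows that
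$$\|pP_Z\|\le2\theta\|p\|. \tag{5.2}$$

Fix $y\in Y$. Since $b\ge r+1$, the integer $b'=\lfloor b/(r+1)\rfloor$ is at least $\varepsilon n/(4r+4)$. Put $\omega(x)=e(b'(x-y))-1$, and take $G_y$ from the proof of Lemma 3.5. The polynomials $G_y\omega,\dots,G_y\omega^{r+1}$ are linearly independent and vanish on $Y$. So some nonzero combination annihilates $\mathcal R$. After scaling, it has the form
$$p=G_y\,\omega\prod_i\frac{\omega-\xi_i}{\max\{1,|\xi_i|\}}$$
with at most $r$ numbers $\xi_i\in\mathbb C$. As $|\omega|\le2$ on $\mathbb R$, we have $\|p\|\le3^{r+1}\sqrt{2/\varepsilon}$.

For $0\le l\le r$ put $\rho_l=10^{-l}\rho_0$ and $\beta_l=b'\rho_l/n\le\frac1{40}$. The $r+1$ annuli $2\beta_l\le|\xi|\le8\beta_l$ are disjoint, so one of them contains no $\xi_i$. On the corresponding circle $n|x-y|=\rho_l$, (3.2) gives $3\beta_l\le|\omega|\le7\beta_l$. Every factor of $p/G_y$ then has modulus at least $\beta_l$, and (3.4) gives $|p|\ge\beta_l^{r+1}/2$. Inside the circle $\omega$ is injective and $G_y\ne0$, so $p$ has between $1$ and $r+1$ zeros there.

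The numbers $\rho_l$ and $\gamma=\beta_l^{r+1}/(2\|p\|)$ are bounded below in terms of $r$ and $\varepsilon$. By (5.1) and (5.2), Lemma 3.4 applies to $p/\|p\|$ if $\kappa_1$ is small enough. It yields
$$\tau^{r+1}\le4\cdot140^{r+1}\gamma^{-1}\varepsilon^{-1/2}\Delta/|c_y| .$$
For small $\kappa_1$ the right side is less than one, and then $\tau=n\operatorname{dist}(y,Z)$. ∎

For an a posteriori bound, let $f$ be the computed candidate and $g$ the unknown signal. The separation and coefficients of $f$ can be inspected, so the only prior knowledge needed about $g$ is a bound on its number of terms.

**Corollary 5.4.** *Let $\tilde g(k)=g(k)+\eta_k$, where the real and imaginary parts of the $\eta_k$ are independent centred Gaussians of variance $\sigma^2$, and let $0<\delta<1$. With probability at least $1-\delta$, Theorem 5.3 applies simultaneously to all $f\in\mathcal S(q)$ with*
$$\Delta=\|f-\tilde g\|_*+3\sigma\sqrt{\log(4N/\delta)/N}.$$

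*Proof.* Let $S(x)=\sum_k\eta_ke(-kx)$. For fixed $x$ we have $\Pr(|S(x)|>a)=e^{-a^2/(2N\sigma^2)}$. By Bernstein's inequality, $|S|$ has Lipschitz constant at most $\pi N\max|S|$. So $\max|S|$ is at most twice the maximum over $4N$ equispaced points. A union bound with $a^2=2N\sigma^2\log(4N/\delta)$ completes the proof. ∎

For fixed $\varepsilon$, the noise term is admissible for $\sigma$ up to order $c_{\min}\sqrt{N/\log N}$, whereas the premise of [3, Corollary 5.3] forces $\sigma\lesssim c_{\min}N^{1/4}$. Its contribution to the frequency error has the order $N^{-3/2}\sqrt{\log N}$ obtained for Gradient-MUSIC in [5].

**Example 5.5.** The exponent in Theorem 5.3(ii) is optimal. Take $f=1$ and $g(x)=1-(1-e(\tau x))^{r+1}$ with small $\tau>0$. Then $Z=\{\tau,2\tau,\dots,(r+1)\tau\}$ and $\operatorname{dist}(0,Z)=\tau$, while $\|f-g\|_*\le(2\pi N\tau)^{r+1}$. A single surplus term thus turns Lipschitz stability into Hölder stability.
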